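# Ranking Against the Gradient: MGUP-Adam Can Diverge on Gaussian Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

MGUP ranks the coordinates of Adam's update by their alignment with the current stochastic gradient. It multiplies the top fraction $\tau$ by $\alpha$ and the rest by $\gamma$. We show that, without weight decay, this ranking can destroy convergence on linear regression with Gaussian data. Fix any $0<\beta_1<\sqrt{\beta_2}<1$, batch size, $\tau\in(0,1)$ and $\alpha>\gamma\ge0$. In every sufficiently large dimension there is an open set of covariances, depending on these choices, on which MGUP-Adam escapes to infinity with high probability. This holds for all bounded, non-summable step sizes, provided the initial error lies in an open cone and is large relative to the step sizes, the label noise and Adam's stability term. In contrast, Adam with a coordinate-wise sign mask and constant factors converges almost surely on every nondegenerate Gaussian regression problem under Robbins–Monro step sizes, even when $\gamma=0$. For $\beta_1\ge0.9$ we also give an explicit convex example in dimension three, with additive Gaussian noise, that contradicts the published high-probability guarantee for MGUP.

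## 1 Introduction

Several recent optimizers reweight a momentum update according to its agreement with the newest stochastic gradient. Cautious Optimizers [2] test each coordinate for sign agreement. Chang and Yuan [1] replace the test by a ranking: their method, **MGUP**, amplifies a fixed number of the best-aligned coordinates and gives the others a small positive step. They argue that fixing this number makes the method more robust than a sign test. They also state that the positive step ensures convergence of Adam with constant momentum, whichever coordinates are selected [1, Theorem 4.2].

A mask computed from the current sample is correlated with the noise, so some bias under skewed noise is to be expected. However, Adam itself can fail under skewed noise [4, 6], and such examples say little about ranking. A more informative test is a problem class on which both Adam and the sign test work.

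> *When the data are Gaussian, how strongly can one amplify the top-ranked coordinates and still be sure of convergence?*

With fixed momentum parameters, no weight decay and large dimension, no amplification is safe. Our results are the following.

- **Ranking can diverge (Theorem 1).** For all $0<\beta_1<\sqrt{\beta_2}<1$, all batch sizes, all $\tau$ and all $\alpha>\gamma$, we construct strongly convex Gaussian regression problems in every large dimension on which MGUP-Adam diverges with high probability. The initial error must lie far enough out in an open cone. The labels may be noiseless.
- **The sign test converges (Theorem 2).** Under Robbins–Monro step sizes, Adam and its sign-masked variants with constant factors converge almost surely on all such problems, from every starting point. This includes $\gamma=0$.
- **The constant-momentum guarantee fails (Theorem 3).** For $\beta_1\ge0.9$, a three-dimensional example meets the hypotheses of [1, Theorem 4.2]. With probability tending to one, its squared gradient norm stays of order $(1-\gamma/\alpha)^2(1-\beta_1)\sigma^2$ throughout the run.

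## 2 Related Work

We minimize $f:\mathbb R^d\to\mathbb R$ from unbiased stochastic gradients $g_t$. Starting from $m_0=v_0=0$, masked Adam [1, 3] performs

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t\odot g_t,\\
u_t&=m_t/(\sqrt{v_t}+\epsilon), & x_{t+1}&=x_t-\eta_t\,\phi_t\odot u_t .
\end{aligned}
$$

Bias correction is absorbed into $\eta_t$, and $0/0=0$. The mask $\phi_t\in\{\alpha,\gamma\}^d$ is computed from the scores $s_t=u_t\odot g_t$. We call a coordinate *aligned* when its score is positive.

- The **ranking mask** gives $\alpha$ to the $K=\lfloor\tau d\rfloor$ largest scores, with ties broken by index. This is MGUP-Adam, whose default is $\tau=\gamma=1/\alpha=1/2$.
- The **sign mask** gives $\alpha$ to the aligned coordinates. This covers Adam ($\alpha=\gamma$), Cautious-MGUP, and Cautious Adam as formulated in [1] ($\gamma=0$). The implementation in [2] also rescales by the number of aligned coordinates, and we do not analyze that version.

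Reddi et al. [4] and Zhang et al. [5] construct failures of Adam from strongly asymmetric gradients. The example against Cautious Adam in [1, Appendix A] adapts the latter. For quadratics with two-point data, Dereich et al. [6] show that Adam reaches the minimizer exactly when the data are symmetric. Symmetry also underlies small-batch guarantees for signSGD [14].

Joo et al. [12] note that alignment-based damping introduces bias. AlSuwaidi et al. [11] exhibit such a bias for their gate at a frozen point with skewed noise, and do not claim non-convergence. The paper [13] proves that noise-dependent scaling in Fira can cause divergence along the linear part of a convex objective. Theorem 3 uses a linear part in the same way.

The closest results on ranking concern compression. Beznosikov et al. [9] show that Top-$K$ sparsification can diverge on a specially chosen finite sum of quadratics, and Karimireddy et al. [10] give related examples for signSGD. The examples of [9] rank by magnitude, which cannot produce expected ascent in our model (Remark 3.1). To our knowledge, divergence of alignment ranking on Gaussian data has not been shown before.

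We use the averaging method of stochastic approximation [15]. Our mean field is the masked analogue of the Adam vector field of Dereich and Jentzen [7]; see [8] for the associated ODE approximation. Since masks are discontinuous and our iterates are unbounded, we prove the averaging statement that we need.

## 3 The Proposed Construction

Let $Z,W,Y_1,\dots,Y_n$ be independent standard normal variables and let $\nu>0$ be small. We build a Gaussian feature vector $a\in\mathbb R^d$ from three groups of coordinates.

▶ **Step 1: Twins.** Set $a_1=Z+\nu(W+\lambda Z)$ and $a_2=Z-\nu(W+\lambda Z)$.

▶ **Step 2: Copies.** Add features $c_iZ$ with distinct $c_i>0$. Of these, $n_-$ have $c_i<1$ and $n_+$ have $c_i>1$.

▶ **Step 3: Gates.** Add the features $Y_1/\nu,\dots,Y_n/\nu$, so that $d=2+n_-+n_++n$.

Write $H_0$ for the covariance of $a$. The parameters are chosen in Appendix C, and the final covariances are positive definite perturbations of $H_0$.

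The intuition is as follows. Suppose the error lies along the difference of the twins. Their true gradients are then opposite and of order $\nu$, while their noise is nearly identical and of order one. When both twins are misaligned, the ranking tends to prefer the one with the *smaller* momentum, because its score is less negative. This is the twin whose momentum opposes its true gradient. Amplifying it produces an uphill drift of order $\alpha-\gamma$, against a downhill drift of order $\nu$.

The other groups isolate this effect. The order of the copies reverses when their common score changes sign, so the cutoff can fall between the twins mainly when they are misaligned. The number of aligned gates measures the newest residual against the older ones. It is used to select steps on which the momentum decides the comparison between the twins, even when $\beta_1$ is small.

**Remark 3.1.** Selecting stochastic gradient coordinates by magnitude behaves differently. The masked gradient is then an odd subgradient map of the even convex function $\frac\gamma2\|g\|^2+\frac{\alpha-\gamma}2\max_{|I|=K}\sum_{i\in I}g_i^2$. In Gaussian regression, conditionally on the residuals, $g=c\nabla f+\zeta$ with $c>0$ and $\zeta$ symmetric. Monotonicity of subgradients at the points $\zeta\pm c\nabla f$ shows that the expected masked gradient has nonnegative inner product with $\nabla f$.

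## 4 Convergence and Divergence Analysis

**Assumption 4.1 (Gaussian least squares).** A sample consists of $a\sim\mathcal N(0,H)$ with $H\succ0$ and $y=\langle a,x^*\rangle+\sigma z$. Here $\sigma\ge0$ and $z$ is an independent standard normal variable. The objective is $f(x)=\frac12\mathbb E(\langle a,x\rangle-y)^2$, and $g_t$ averages the gradients of $B\ge1$ fresh samples.

**Assumption 4.2 (Hyperparameters).** The parameters $0<\beta_1<\sqrt{\beta_2}<1$ and $\epsilon\ge0$ are fixed, and there is no weight decay. The step sizes $\eta_t>0$ are deterministic, with $\sum_t\eta_t=\infty$ and $\bar\eta=\sup_t\eta_t<\infty$.

**Theorem 1.** *Fix $\beta_1,\beta_2$ as in Assumption 4.2, a batch size $B$ and $\tau\in(0,1)$. There is $d_0$ such that, for every $d\ge d_0$ and $\alpha>\gamma\ge0$, there exist a nonempty open set $\mathcal H$ of positive definite matrices, a nonempty open cone $\mathcal C\subset\mathbb R^d$ and constants $c,C>0$ with the following property.*

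*Let Assumptions 4.1 and 4.2 hold with $H\in\mathcal H$. Let $x_1-x^*\in\mathcal C$ and $R:=\|x_1-x^*\|\ge C\max(\epsilon,\sigma)$. Then, with probability at least $1-C\bar\eta/R$, MGUP-Adam satisfies*

$$
\|\nabla f(x_t)\|\ge c\Big(R+\sum_{j<t}\eta_j\Big)\qquad\text{for all }t\ge1 .
$$

**Remark 4.1.** This order of growth is the largest possible, because $\phi_t\odot u_t$ is bounded. Lowering the learning rate only raises the guaranteed probability of divergence. As in [4], the problem is chosen after the hyperparameters. The next theorem shows that, under Robbins–Monro step sizes, no such choice defeats the sign mask.

**Theorem 2.** *Let Assumptions 4.1 and 4.2 hold with $\sum_t\eta_t^2<\infty$. Let $\alpha\ge\gamma\ge0$ and $\alpha>0$. For every $d$, $H$, $\sigma$ and $x_1$, Adam with the sign mask satisfies $x_t\to x^*$ almost surely.*

**Remark 4.2.** For $d\ge d_0$ and step sizes as in Theorem 2, it follows that MGUP-Adam converges almost surely on every Gaussian least-squares problem, from every starting point, *if and only if* $\alpha=\gamma$.

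The guarantee in [1, Theorem 4.2] assumes bounded variance and lets $\beta_2$ depend on the horizon $T$. The same mechanism applies there, with two twins and one copy. Let $\psi(y)=y^2/2$ for $|y|\le1$ and $\psi(y)=|y|-1/2$ otherwise.

**Theorem 3.** *Let $\beta_1\in[0.9,1)$, $\alpha>\gamma\ge0$, $\epsilon\ge0$ and $\sigma,C_0>0$. Take $d=3$, $\tau=1/2$, $x_1=w=(1,-1,0)$ and*

$$
\mu=\frac{\alpha-\gamma}{150\,\alpha}\,\sigma\sqrt{\frac{1-\beta_1}{1+\beta_1}},\qquad f(x)=\mu\,\psi(\langle w,x\rangle),\qquad g_t=\nabla f(x_t)+\xi_t\,(1,1,4),
$$

*where the $\xi_t\sim\mathcal N(0,\sigma^2)$ are independent. Run MGUP-Adam without weight decay, with $\beta_2=1-1/T$ and $\eta_t=\frac{C_0}{\sqrt T}\frac{\sqrt{1-\beta_2^t}}{1-\beta_1^t}$. Then*

$$
\lim_{T\to\infty}\mathbb P\big(\|\nabla f(x_t)\|^2=2\mu^2\text{ for all }t\le T\big)=1 .
$$

**Remark 4.3.** This objective is convex, smooth, bounded below and independent of $T$. The noise is unbiased with bounded variance. Hence the $\tilde{\mathcal O}(T^{-1/2})$ bound of [1, Theorem 4.2] is false as stated. Its proof applies a martingale inequality to terms containing the product of the mask and the current noise [1, Lemma E.9], and these terms need not be centered. Our results do not contradict [1, Theorem 4.1], in which $\beta_{1,t}\to1$.

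## 5 Conclusion

On Gaussian least squares, ranking by alignment can cause divergence at any amplification ratio above one, while the sign test converges even with a zero step on misaligned coordinates. A positive step for unselected coordinates therefore does not make ranking safe at fixed momentum.

Our covariances are ill-conditioned and depend on the hyperparameters, and we have not estimated $d_0$. We report no experiments and make no claim about how often the effect occurs in neural network training. Since the construction exploits comparisons between negative scores, it remains open whether ranking only the aligned coordinates is safe on Gaussian data.

# Appendix

- Appendix A proves Theorem 3.
- Appendix B defines the mean field and relates it to the iterates.
- Appendix C computes the mean field of the construction.
- Appendices D and E prove Theorems 1 and 2.

Throughout, we use the following consequence of the Cauchy–Schwarz inequality:

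$$
|m_{t,i}|\le U\sqrt{v_{t,i}},\qquad U:=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}}. \tag{1}
$$

## A A Three-Dimensional Counterexample: Proof of Theorem 3

Dividing the gradients and $\epsilon$ by $\sigma$ leaves the iterates unchanged, so assume $\sigma=1$. Here $K=1$. Consider the auxiliary run with $g_t=(\xi_t+\mu,\xi_t-\mu,4\xi_t)$ for all $t$. It agrees with the true run as long as $y_t:=\langle w,x_t\rangle\ge1$. It suffices to show that it satisfies $\min_{t\le T}y_t\ge2-o_{\mathbb P}(1)$.

▶ **The limiting drift.** Extend $(\xi_t)$ to $t\in\mathbb Z$ and let $\zeta_t=(1-\beta_1)\sum_{k\ge0}\beta_1^k\xi_{t-k}$. Its standard deviation is $\varsigma=\sqrt{(1-\beta_1)/(1+\beta_1)}<0.23$. Its correlation with $\xi_t$ is $\rho=\sqrt{1-\beta_1^2}<0.436$.

Consider the update $\hat u=(\zeta+\mu,\zeta-\mu,c\zeta)$ with $c\in[1,4]$ and the gradient $g=(\xi+\mu,\xi-\mu,4\xi)$. The first two scores are $\zeta\xi\pm\mu(\zeta+\xi)+\mu^2$, and the third is $4c\zeta\xi$. Outside a null set:

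- If $\zeta\xi<0$, the unique winner is coordinate 1 when $\zeta+\xi>0$ and coordinate 2 otherwise.
- If $\zeta\xi>0$ and $|\zeta|,|\xi|>\mu$, the unique winner is coordinate 3.

Hence $\phi_1\hat u_1-\phi_2\hat u_2=(\phi_1-\phi_2)\zeta+(\phi_1+\phi_2)\mu$ is at most

$$
\Upsilon=(\alpha+\gamma)\mu+(\alpha-\gamma)\Big[\zeta\operatorname{sgn}(\zeta+\xi)\mathbf 1\{\zeta\xi<0\}+|\zeta|\mathbf 1\{\min(|\zeta|,|\xi|)\le\mu\}\Big].
$$

The first term in brackets equals $\zeta[\operatorname{sgn}(\zeta+\xi)-\frac12\operatorname{sgn}\zeta-\frac12\operatorname{sgn}\xi]$. For a centered Gaussian pair, $\mathbb E[\zeta\operatorname{sgn}V]=\sqrt{2/\pi}\,\varsigma\operatorname{corr}(\zeta,V)$. Also $\operatorname{corr}(\zeta,\zeta+\xi)\le\varsigma+\rho$. The mean of this term is therefore at most

$$
-\sqrt{2/\pi}\;\varsigma\,\big(\tfrac12-\tfrac\rho2-\varsigma\big)\le-\varsigma/25 .
$$

Since $\zeta_t=(1-\beta_1)\xi_t+\beta_1\zeta_{t-1}$, the second term has mean at most $\mu+\mathbb P(|\xi|\le\mu)(\mu+\varsigma)\le2\mu$. Thus

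$$
\mathbb E\Upsilon\le3\alpha\mu-(\alpha-\gamma)\varsigma/25=-(\alpha-\gamma)\varsigma/50 .
$$

Let $\Upsilon_\delta(\zeta,\xi)$ be the supremum of $\phi_1\hat u_1-\phi_2\hat u_2$ over all tie-breaks and all $\hat u$ within distance $\delta(1+|\zeta|)$ of the segment $\{(\zeta+\mu,\zeta-\mu,c\zeta):1\le c\le4\}$. The comparisons above are strict, so $\limsup_{\delta\to0}\Upsilon_\delta\le\Upsilon$ almost surely. Moreover, $|\Upsilon_\delta|=O(1+|\zeta|)$. By Fatou's lemma we can fix $\delta>0$ with $e:=-\mathbb E\Upsilon_\delta>0$.

▶ **The second moment.** Put $\pi_t=1-\beta_2^t$ and $t_0=\lceil T^{1/4}\rceil$. For $t\le T$ and $T\ge2$, the ratio $v_{t,i}/\pi_t$ is an average of $t$ independent copies of $g_{1,i}^2$, with weights at most $4/t$. By a fourth-moment bound, any fixed deviation from its mean has probability $O(t^{-2})$. Hence $v_{t,i}/\pi_t\to\mathbb Eg_{1,i}^2$ in probability, uniformly over $t_0\le t\le T$. In addition,

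$$
m_t=(\zeta_t+\mu,\zeta_t-\mu,4\zeta_t)-\beta_1^t(\zeta_0+\mu,\zeta_0-\mu,4\zeta_0).
$$

Let $b_t=\sqrt{\pi_t(1+\mu^2)}+\epsilon$ and $\hat u_t=b_tu_t/(1-\beta_1^t)$. This rescaling does not change the ranking. With probability tending to one, every $\hat u_t$ with $t_0\le t\le T$ is admissible in the definition of $\Upsilon_\delta(\zeta_t,\xi_t)$, with $c=4b_t/(4\sqrt{\pi_t}+\epsilon)\in[1,4]$. On that event,

$$
y_{t+1}-y_t\ge-\lambda_t\Upsilon_\delta(\zeta_t,\xi_t),\qquad \lambda_t:=\frac{C_0\sqrt{\pi_t}}{\sqrt T\,b_t}\le\frac{C_0}{\sqrt T}.
$$

▶ **Summation.** By the ergodic theorem, there is an almost surely finite $A$, not depending on $T$, such that $|\sum_{j\le t}(\Upsilon_\delta(\zeta_j,\xi_j)+e)|\le A+et/4$ for all $t$. The weights $\lambda_t$ are nondecreasing. Concavity of $\pi_t$ gives $\lambda_j\ge(j/t)\lambda_t$ for $j\le t$, so $t\lambda_t\le2\sum_{j\le t}\lambda_j$. Summation by parts yields

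$$
\sum_{j\le t}\lambda_j\Upsilon_\delta(\zeta_j,\xi_j)\le-e\sum_{j\le t}\lambda_j+2\lambda_t\Big(A+\frac{et}4\Big)\le\frac{2AC_0}{\sqrt T}.
$$

The terms with $j<t_0$ have total expected absolute value $O(T^{-1/4})$. Finally, (1) and $\pi_t\le t/T$ give $\eta_t\|u_t\|=O(\sqrt{t/T})$, so the first $t_0$ steps move $y$ by $O(T^{-1/8})$. Since $y_1=2$, the claim follows. ∎

## B Averaging Lemmas

### B.1 Definition

From now on, translate so that $x^*=0$. Let $\mathbb H$ be the Hilbert space of scalar histories $G=(G_k)_{k\ge0}$, indexed by age, with $\|G\|^2=(1-\beta_2)\sum_k\beta_2^kG_k^2$. Define

$$
m(G)=(1-\beta_1)\sum_k\beta_1^kG_k,\qquad u(G)=\frac{m(G)}{\|G\|+\epsilon},\qquad s(G)=u(G)G_0 .
$$

For $\mathbf G\in\mathbb H^d$, let $\Phi(\mathbf G,\epsilon)=\phi\odot u$ be the masked update. It is unchanged when both arguments are multiplied by a positive number. By (1), $\|\Phi\|\le M:=1+\alpha U\sqrt d$. At time $t$ the algorithm applies $\Phi$ to $(g_t,\dots,g_1,0,\dots)$.

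A *state* is a tuple $P=(x,\epsilon,\sigma,H^{1/2})$ with $H\succeq0$. The distance between states is the largest distance between their components. A state is *regular* if $x^\top Hx>0$ and all $H_{ii}>0$. For the ranking mask we also require that no two features agree up to sign.

Let $\omega_t$, $t\in\mathbb Z$, be independent standard Gaussian vectors that generate the batches, with features obtained by applying $H^{1/2}$. Write $g(P;\omega)$ for the batch gradient. The *frozen history* and the *mean field* are

$$
\mathbf G_t(P)=\big(g(P;\omega_{t-k})\big)_{k\ge0},\qquad h(P)=\mathbb E\,\Phi(\mathbf G_0(P),\epsilon).
$$

Almost surely, $\mathbf G_t(P)$ is continuous in $P$.

### B.2 Lemma B.1

**Lemma B.1.** *If $P$ is regular, then almost surely all frozen scores are nonzero and $\Phi$ is continuous at $(\mathbf G_0(P),\epsilon)$. Consequently $h$ is continuous at $P$.*

*Proof.* Each $g_i(P;\cdot)$ is a nonzero homogeneous quadratic polynomial. For the ranking mask, so is each $g_i\pm g_j$ with $i\ne j$.

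Condition on the older batches, which almost surely make each history nonzero. The score $s_i$ is then a real-analytic function of the newest batch $\omega$, and

$$
\lim_{c\to\infty}c^{-2}s_i(c\omega)=\frac{1-\beta_1}{\sqrt{1-\beta_2}}\,|g_i(P;\omega)|.
$$

Thus $s_i$ does not vanish identically, and for the ranking mask neither does $s_i-s_j$. Their zero sets are null, so the mask is almost surely locally constant. Bounded convergence gives continuity of $h$. ∎

### B.3 Lemma B.2

**Lemma B.2.** *Let $G\in\mathbb H$ have independent, possibly degenerate, Gaussian entries with positive means. Let $C^+\ge C^-\ge0$ and $C^+>0$. Then*

$$
\mathbb E\big[u(G)\big(C^+\mathbf 1\{s(G)>0\}+C^-\mathbf 1\{s(G)\le0\}\big)\big]>0 .
$$

*If all the means are negative, the inequality is reversed.*

*Proof.* Condition on all $|G_k|$, which fixes the denominator of $u$. The signs are independent, and each is positive with probability above $1/2$. The integrand equals

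$$
C^-u+(C^+-C^-)\big(\max(u,0)\mathbf 1\{G_0>0\}+\min(u,0)\mathbf 1\{G_0<0\}\big).
$$

This is odd and nondecreasing as a function of the signs.

It is strictly increasing in the sign of $G_0$. Indeed, if flipping that sign raises $u$ from $u'$ to $u''>u'$, the last factor increases by $\max(u'',0)-\min(u',0)>0$. Now couple the signs monotonically with fair signs, for which the mean is zero. The two signs at age $0$ differ with positive probability, so the mean is positive. The last claim follows by oddness. ∎

### B.4 Lemma B.3

Call a random sequence $(V_t)$ *tame* if, for some constant $C_V$ and all deterministic $(c_j)$,

$$
\mathbb E\sup_t\Big\|\sum_{j=1}^tc_jV_j\Big\|^2\le C_V\sum_jc_j^2 .
$$

Put $\Omega_t^2=1+\sum_{k\ge0}\beta_2^k(1+k)^2\|\omega_{t-k}\|^4$. Part (iii) below is a Hájek–Rényi type inequality.

**Lemma B.3.** *(i) After centering, $\Omega_t^2$ and any fixed square-integrable function of $(\omega_t,\dots,\omega_{t-l})$ are tame. Finite sums of tame sequences are tame.*

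*(ii) If $V$ is tame and $\sum\eta_t^2<\infty$, then $\sum\eta_tV_t$ converges almost surely.*

*(iii) If $V$ is tame and $\Lambda_t=R+\sum_{j<t}\eta_j$ with $R>0$, then $\mathbb E\sup_t\Lambda_t^{-2}\|\sum_{j<t}\eta_jV_j\|^2\le4C_V\bar\eta/R$.*

*Proof.* For (i), split a finite-window sequence into its $l+1$ residue classes, and split $\Omega_t^2$ by age $k$. Each piece has independent terms, so the inequalities of Doob and Minkowski apply.

For (ii), apply the definition to the tails of the series.

For (iii), take $c_j=\eta_j/\Lambda_{j+1}$. Then $\sum c_j^2\le\bar\eta\sum(\Lambda_j^{-1}-\Lambda_{j+1}^{-1})\le\bar\eta/R$. Summation by parts gives $\|\sum_{j<t}\eta_jV_j\|\le2\Lambda_t\sup_k\|\sum_{j\le k}c_jV_j\|$. ∎

### B.5 Lemma B.4

**Lemma B.4.** *Let $\mathcal P$ be a compact set of regular states and let $\delta>0$. There are $\theta>0$ and a finite family $\mathcal V$ of tame sequences with the following pathwise property, valid for every run. Let $\Lambda>0$, $1/\theta\le t<t'$ and $S=\sum_{j=t}^{t'-1}\eta_j$. Suppose that*

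*(a) $(x_t/\Lambda,\epsilon/\Lambda,\sigma/\Lambda,H^{1/2})$ is within distance $\theta$ of some $P\in\mathcal P$, and*

*(b) $S\le\theta\Lambda$, and $\eta_{t-1}+\dots+\eta_{t-k}\le k\theta\Lambda$ for $1\le k<t$.*

*Then*

$$
\|x_{t'}-x_t+S\,h(P)\|\le\delta S+\sum_{V\in\mathcal V}\Big\|\sum_{j=t}^{t'-1}\eta_jV_j\Big\| . \tag{2}
$$

*The statement remains true if $\theta$ is decreased.*

*Proof.* First fix one state $P$, with stability term $\epsilon_P$, and let $\theta\le1$. Let $\mathbf G_j^\theta$ be $\mathbf G_j(P)$ with all entries of age $k\ge1/\theta$ set to zero. Put $\Phi_j=\Phi(\mathbf G_j^\theta,\epsilon_P)$. Below, $C$ denotes constants independent of $\theta$ and of the run.

Let $t\le j<t'$. For $k<j$, condition (b) gives $\|x_{j-k}-x_t\|\le M\theta(1+k)\Lambda$. Together with (a), this implies

$$
\|g_{j-k}/\Lambda-g(P;\omega_{j-k})\|\le C\theta(1+k)\|\omega_{j-k}\|^2 .
$$

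For $k\ge1/\theta$, the same bound holds for $\|g(P;\omega_{j-k})\|$ itself. This covers the truncated ages and the ages $k\ge j$, at which the actual history is zero. Hence the actual pair of history and stability term, divided by $\Lambda$, is within $C\theta\Omega_j$ of $(\mathbf G_j^\theta,\epsilon_P)$.

Let $O_j$ be the diameter of the image under $\Phi$ of the open ball of radius $\sqrt\theta$ about $(\mathbf G_j^\theta,\epsilon_P)$. Either the actual pair lies in this ball, or $C^2\theta\Omega_j^2\ge1$. Therefore

$$
\|\phi_j\odot u_j-\Phi_j\|\le E_j:=O_j+2MC^2\theta\,\Omega_j^2 .
$$

By Lemma B.1 and bounded convergence, $\mathbb EE_j\to0$ and $\mathbb E\Phi_j\to h(P)$ as $\theta\to0$. By Lemma B.3, the centered versions of $E_j$ and $\Phi_j$ are tame. This proves (2) for the single state $P$, with $\delta/2$ in place of $\delta$, for some $\theta_P>0$.

Decrease $\theta_P$ so that $h$ differs from $h(P)$ by at most $\delta/2$ within distance $\theta_P$ of $P$. Cover $\mathcal P$ by finitely many balls of radii $\theta_P/2$. Take the least radius as $\theta$ and the union of the corresponding families as $\mathcal V$. ∎

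## C Construction Lemmas

### C.1 Definition

In this appendix $\epsilon=\sigma=0$, and the features are those of Section 3. Write $x^{(i)}$ for the coordinates of $x$. The residual is

$$
r=\langle a,x\rangle=q(x)W+p_0(x)Z+\sum_{j=1}^np_j(x)Y_j ,
$$

where

$$
q(x)=\nu(x^{(1)}-x^{(2)}),\qquad p_0(x)=x^{(1)}+x^{(2)}+\lambda q(x)+\sum_{\text{copies}}c_ix^{(i)},\qquad p_j(x)=x^{(\text{gate }j)}/\nu .
$$

These linear forms are linearly independent, and $x^\top H_0x=q(x)^2+\|p(x)\|^2$. Every state with $q(x)>0$ is regular, and its mean field $h(x)$ depends on $x$ only through $p(x)/q(x)$. We normalize $q(x)=1$.

Let $G,D,\Gamma^j\in\mathbb H$ be the histories of the batch averages of $rZ$, $rW$ and $rY_j$. They depend continuously on $p$ and do not otherwise depend on $\nu$. The gradient histories of the twins, copies and gates are, respectively,

$$
G\pm\nu(D+\lambda G),\qquad c_iG,\qquad \Gamma^j/\nu .
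$$

The maps $u$ and $s$ are smooth on $\mathbb H\setminus\{0\}$ and positively homogeneous of degrees $0$ and $1$. The scores of the twins therefore satisfy

$$
s_1-s_2=2\nu\,s(G)(X+\lambda)+o(\nu),\qquad X:=\frac{\partial_Du(G)}{u(G)}+\frac{D_0}{G_0}, \tag{3}
$$

where $\partial_D$ is the derivative in direction $D$. For almost every sample, the remainder is uniform for $p$ near $0$.

Lemmas C.1 and C.2 concern $p=0$, where $r=W$. There the $D_k$ are independent with law $\chi_B^2/B$. Also $G_k=\sqrt{D_k/B}\,z_k$, with independent standard normal $z_k$ that are independent of $D$. Given $D$, the histories $G,\Gamma^1,\dots,\Gamma^n$ are independent and identically distributed. Define

$$
Q=\sum_{k\ge1}\beta_1^{2k}D_k,\qquad \Xi=u(G)\operatorname{sgn}(X+\lambda)\mathbf 1\{s(G)<0\},\qquad N=\#\{j:s(\Gamma^j)>0\}.
$$

The variable $\Xi$ measures the uphill motion caused by separating misaligned twins.

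### C.2 Lemma C.1

**Lemma C.1.** *There are $\lambda,b>0$ such that $\mathbb P(X=-\lambda)=0$ and $\mathbb E[\Xi\,\mathbf 1\{D_0\le bQ\}]>0$.*

*Proof.* Let $G^\circ,D^\circ$ be the histories with the entry of age $0$ set to zero. Put $u^\circ=u(G^\circ)$, $\dot u=\partial_{D^\circ}u(G^\circ)$ and $X^\circ=\dot u/u^\circ$. Explicitly,

$$
\dot u=\frac{m(D^\circ)}{\|G^\circ\|}-\frac{m(G^\circ)\langle G^\circ,D^\circ\rangle}{\|G^\circ\|^3},\qquad |\dot u|\le2U\frac{\|D^\circ\|}{\|G^\circ\|}.
$$

The variable $Q^{B/2}\|D^\circ\|$ has all moments. By the AM–GM inequality, $\|G^\circ\|^{-2}\le C\prod_{k=1}^3|G_k|^{-2/3}$, which is integrable. Hence $Q^{B/2}\dot u$ is integrable.

Averaging over the signs of the $G_k$ gives

$$
\mathbb E\big[\dot u\,\big|\,D,(|G_k|)_k\big]=\sum_{k\ge1}\frac{(1-\beta_1)\beta_1^kD_k}{\|G^\circ\|}\Big(1-\frac{(1-\beta_2)\beta_2^kG_k^2}{\|G^\circ\|^2}\Big)>0 .
$$

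Let $J(\lambda)=\mathbb E[Q^{B/2}u^\circ\operatorname{sgn}(X^\circ+\lambda)]$. The symmetry $G\mapsto-G$ reverses both $u^\circ$ and $X^\circ$. For all but countably many $\lambda>0$ it follows that

$$
J(\lambda)=\mathbb E\big[Q^{B/2}u^\circ\operatorname{sgn}(X^\circ)\mathbf 1\{|X^\circ|>\lambda\}\big].
$$

By Fubini's theorem, $\int_0^\infty J(\lambda)\,d\lambda=\mathbb E[Q^{B/2}\dot u]>0$. So we can choose $\lambda>0$ with $J(\lambda)>0$ such that $-\lambda$ is an atom of neither $X$ nor $X^\circ$.

The variable $D_0$ has density $c_By^{B/2-1}e^{-By/2}$ and is independent of $(z_0,D^\circ,G^\circ)$. Substituting $D_0=bQy$ gives

$$
b^{-B/2}\,\mathbb E[\Xi\,\mathbf 1\{D_0\le bQ\}]=c_B\,\mathbb E\Big[Q^{B/2}\int_0^1y^{B/2-1}e^{-BbQy/2}\;\Xi\big|_{D_0=bQy}\,dy\Big].
$$

As $b\to0$, we have $(G,D)\to(G^\circ,D^\circ)$ and $D_0/G_0=\sqrt{BD_0}/z_0\to0$. Thus $\Xi\to u^\circ\operatorname{sgn}(X^\circ+\lambda)\mathbf 1\{u^\circ z_0<0\}$. Since $|\Xi|\le U$, dominated convergence shows that the right side tends to $c_BJ(\lambda)/B>0$. ∎

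### C.3 Lemma C.2

**Lemma C.2.** *There are $n$ and $d_0$, depending only on $\beta_1,\beta_2,B,\tau$, such that the following holds for $d\ge d_0$. We have $\min(K,d-K)>n$, and there are integers $n_\pm\ge0$ with $n_-+n_+=d-2-n$ and*

$$
\Delta:=\mathbb E[\Xi\,\mathbf 1\{N=K-1-n_-\}]-U\,\mathbb P(N=K-1-n_+)>0 .
$$

*Proof.* Given $D$, the pair $(m(\Gamma^j),\Gamma^j_0)$ is centered Gaussian with correlation $\sqrt{D_0/(D_0+Q)}$. Hence $N$ is conditionally binomial, with success probability

$$
\Pi=\frac12+\frac1\pi\arctan\sqrt{D_0/Q}.
$$

Let $\Pi_b=\frac12+\frac1\pi\arctan\sqrt b$. Almost surely $\Pi>1/2$ and $\Pi\ne\Pi_b$, and $N/n\to\Pi$ in probability as $n\to\infty$. By Lemma C.1, we can therefore fix $n$ such that

$$
\sum_{n/2<k\le\Pi_bn}\mathbb E[\Xi\,\mathbf 1\{N=k\}]>U\,\mathbb P(N<n/2). \tag{4}
$$

Choose $d_0$ so that $d\ge d_0$ implies $\min(K,d-K)>n$, and also $2K-d>n$ when $\tau>1/2$. For each $k$ in (4), set $n_-=K-1-k$ and $n_+=d-K-1-n+k$. Both are nonnegative, and

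$$
K-1-n_+=2K-d+n-k .
$$

If $\tau\le1/2$, these values are distinct and below $n/2$. If $\tau>1/2$, they exceed $n$. In both cases the probabilities $\mathbb P(N=K-1-n_+)$ sum over $k$ to at most $\mathbb P(N<n/2)$. By (4), $\Delta>0$ for some $k$. ∎

### C.4 Lemma C.3

The next lemma gives a cone that the field $-h$ enters through every side and in which it increases $q$.

**Lemma C.3.** *Take the parameters of Lemmas C.1 and C.2, any admissible $c_i$, and $\alpha>\gamma\ge0$. There are $\nu>0$ and $\kappa_0,\dots,\kappa_n>0$ such that, whenever $q(x)=1$ and $|p_j(x)|\le\kappa_j$ for all $j$:*

*(i) $q(h(x))<0$;*

*(ii) if $p_j(x)=\pm\kappa_j$, then $\pm p_j(h(x))>0$.*

*Proof.* All limits below are joint limits, in which $\nu\to0$ and the residual parameter tends to a fixed $p$. They follow by bounded convergence, because $s(G)$ and all $s(\Gamma^j)$ are almost surely nonzero at $p$. When such a joint limit exists at every $p$, it is continuous in $p$ and the convergence is uniform on compact sets.

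▶ **Gates.** The score of a gate tends to $\pm\infty$, while the scores of the twins and copies stay bounded. Since $n<\min(K,d-K)$, a gate is eventually selected exactly when it is aligned. Thus

$$
\nu\,p_j(h)\to F_j(p):=\mathbb E\big[u(\Gamma^j)\big(\gamma+(\alpha-\gamma)\mathbf 1\{s(\Gamma^j)>0\}\big)\big],\qquad 1\le j\le n .
$$

Given all residuals, the entries of $\Gamma^j$ are independent Gaussians whose means have the sign of $p_j$. By Lemma B.2, $p_jF_j(p)>0$ whenever $p_j\ne0$.

▶ **The common direction.** Put $c_1=c_2=1$. The scores of the twins and copies tend to $c_is(G)$, and their updates tend to $u(G)$. They share the remaining $K-N\ge1$ places.

Let $C^+(N)$ be $\gamma\sum c_i$ plus $\alpha-\gamma$ times the sum of the $K-N$ largest $c_i$. Define $C^-(N)$ in the same way with the smallest. Then $C^+(N)\ge C^-(N)>0$, and

$$
p_0(h)\to F_0(p):=\mathbb E\big[u(G)\big(C^+(N)\mathbf 1\{s(G)>0\}+C^-(N)\mathbf 1\{s(G)<0\}\big)\big].
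$$

At $p=(p_0,0,\dots,0)$, condition on all residuals and all gate features. This fixes $N$. The entries of $G$ are then independent Gaussians whose means have the sign of $p_0$. Lemma B.2 gives $p_0F_0(p_0,0,\dots,0)>0$ for $p_0\ne0$.

▶ **Twins.** Now take the limit at $p=0$. The number of coordinates ranked above both twins is eventually $N+n_-$ if $s(G)<0$, and $N+n_+$ if $s(G)>0$. The twins receive different factors exactly when this number is $K-1$. By (3),

$$
\frac{h_2-h_1}{\alpha-\gamma}\to\mathbb E[\Xi\,\mathbf 1\{N=K-1-n_-\}]-\mathbb E\big[u(G)\operatorname{sgn}(X+\lambda)\mathbf 1\{s(G)>0,\ N=K-1-n_+\}\big].
$$

The limit is at least $\Delta>0$. Since $q(h)=\nu(h_1-h_2)$, there is $\kappa_0>0$ such that (i) holds for $\|p\|_\infty\le\kappa_0$ and all small $\nu$.

▶ **Choice of the box.** By continuity, choose $\kappa_1=\dots=\kappa_n\le\kappa_0$ so that $\pm F_0>0$ on the faces $p_0=\pm\kappa_0$ of the box $\prod_j[-\kappa_j,\kappa_j]$. On every other face $p_j=\pm\kappa_j$, we already have $\pm F_j>0$. Uniform convergence gives (ii) for small $\nu$. ∎

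## D Proof of Theorem 1

Fix $H_0$ and the $\kappa_j$ from Lemma C.3. Let $\ell$ range over the linear forms $\kappa_jq\pm p_j$. Let $L\ge1$ bound the norms of these forms and of $q$.

On the face $\ell=0$ of the cone, Lemma C.3 gives $\ell(h)<0$. By continuity and compactness of the box, there is $k_1\in(0,1)$ with the following property. If $q(x)>0$ and all $\ell(x)\ge0$, then

$$
q(h(x))\le-k_1,\qquad\text{and}\qquad \ell(x)\le k_1q(x)\ \Longrightarrow\ \ell(h(x))\le-k_1 . \tag{5}
$$

▶ **Constants.** Choose $k_2\in(0,k_1/2]$ small enough that

$$
\mathcal C=\{x:\ q(x)>2k_2\|x\|,\ \ \ell(x)>2k_2\|x\|\text{ for all }\ell\}
$$

is nonempty. Put $k_3=k_1k_2/2$ and

$$
\mathcal Z=\{z:\ \|z\|\le M,\ \ q(z)\ge k_2,\ \ \ell(z)\ge k_3\text{ for all }\ell\}.
$$

Apply Lemma B.4 to $\mathcal P=\{(z,0,0,H_0^{1/2}):z\in\mathcal Z\}$ with $\delta=k_1/(4L)$. Decrease $\theta$ so that $LM\theta\le k_3/2$, which implies $\theta\le1/2$. Define

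$$
\mathcal H=\big\{H\succ0:\ \|H^{1/2}-H_0^{1/2}\|<\theta,\ \ M^2\|H-H_0\|<k_2^2/18\big\}.
$$

Let $t_0=\lceil1/\theta\rceil$ and take $C\ge2t_0/\theta$. We may assume $\bar\eta\le R/C$, since otherwise the probability bound is vacuous. Then $\epsilon,\sigma,\bar\eta\le\theta R/(2t_0)$.

Put $\Lambda_t=R+\sum_{j<t}\eta_j$, so that $\|x_t\|\le M\Lambda_t$ always. By Lemma B.3(iii) and Markov's inequality, for large enough $C$ the event

$$
\sum_{V\in\mathcal V}\Big\|\sum_{j<t}\eta_jV_j\Big\|\le\frac{\delta\theta}8\Lambda_t\quad\text{for all }t \tag{6}
$$

has probability at least $1-C\bar\eta/R$. We work on this event.

▶ **Induction.** For $t\le t_0$ we have $\|x_t-x_1\|\le M\theta R$ and $\Lambda_t\le\frac32R$. Since $x_1\in\mathcal C$, this gives $x_t/\Lambda_t\in\mathcal Z$.

Suppose $x_{t_i}/\Lambda\in\mathcal Z$, where $\Lambda=\Lambda_{t_i}$. Let $t_{i+1}$ be the first time at which $S=\Lambda_{t_{i+1}}-\Lambda\ge\theta\Lambda/2$. Then $S\le\theta\Lambda$, and Lemma B.4 applies. By (6), the last term of (2) is at most $3\delta\theta\Lambda/8\le\delta S$. Therefore

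$$
\|x_{t_{i+1}}-x_{t_i}+S\,h(x_{t_i})\|\le\frac{k_1S}{2L}.
$$

By (5), $q$ increases by at least $k_1S/2\ge k_2S$. For each $\ell$ there are two cases.

- If $\ell(x_{t_i})\le2k_3\Lambda$, then $\ell(x_{t_i})\le k_1q(x_{t_i})$. By (5), $\ell$ increases by at least $k_1S/2\ge k_3S$.
- Otherwise, $\ell(x_{t_{i+1}})\ge(2k_3-LM\theta)\Lambda\ge k_3(\Lambda+S)$.

Hence $x_{t_{i+1}}/\Lambda_{t_{i+1}}\in\mathcal Z$, which completes the induction.

▶ **Growth of the gradient.** For $t_i\le t<t_{i+1}$, we have $q(x_t)\ge(k_2-LM\theta)\Lambda_{t_i}\ge k_2\Lambda_t/3$. The final bound also holds for $t\le t_0$. Consequently,

$$
x_t^\top Hx_t\ge q(x_t)^2-\|H-H_0\|M^2\Lambda_t^2\ge k_2^2\Lambda_t^2/18 .
$$

Finally, $\|\nabla f(x_t)\|=\|Hx_t\|\ge x_t^\top Hx_t/\|x_t\|\ge k_2^2\Lambda_t/(18M)$. ∎

## E Proof of Theorem 2

Write $|x|_H=\sqrt{x^\top Hx}$ and $L=\|H\|^{1/2}$. Fix $\varrho>0$ and consider the compact set of regular states

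$$
\mathcal P=\{(z,\epsilon',\sigma',H^{1/2}):\ |z|_H=1,\ \ 0\le\epsilon'\le\epsilon/\varrho,\ \ 0\le\sigma'\le\sigma/\varrho\}.
$$

At such a state, the feature $a_i$ equals $(Hz)_i\,r/\operatorname{Var}(r)$ plus a centered Gaussian variable independent of the residual $r$. Given all residuals, the history of coordinate $i$ thus has independent Gaussian entries whose means have the sign of $(Hz)_i$.

The sign mask of coordinate $i$ depends on this history alone. Lemma B.2 therefore gives $(Hz)_ih_i(P)>0$ whenever $(Hz)_i\ne0$. By Lemma B.1 and compactness, $\langle Hz,h(P)\rangle\ge c$ on $\mathcal P$ for some $c>0$.

Apply Lemma B.4 with $\delta=c/(8L)$. Decrease $\theta$ so that $L^2M^2\theta\le c/2$ and $LM\theta\le1$. Divide time into epochs $[t_i,t_{i+1})$, each ending as soon as its total step size $S$ reaches $\theta\varrho/2$.

Since $\eta_t\to0$, all late epochs satisfy condition (b) with $\Lambda=\varrho$, and hence with any $\Lambda\ge\varrho$. By Lemma B.3(ii), almost surely the last term of (2) is at most $\delta S$ in all late epochs.

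Consider a late epoch with $\Lambda:=|x_{t_i}|_H\ge\varrho$. Combining (2) with the inequality

$$
|x+e|_H\le|x|_H+\frac{\langle Hx,e\rangle}{|x|_H}+\frac{|e|_H^2}{2|x|_H}
$$

gives

$$
|x_{t_{i+1}}|_H\le|x_{t_i}|_H-cS+2\delta LS+\tfrac12L^2M^2\theta S\le|x_{t_i}|_H-c\theta\varrho/4 .
$$

Within any late epoch, $|x_t|_H$ changes by at most $LM\theta\varrho\le\varrho$. So the values at the starts of epochs are eventually at most $2\varrho$, and $\limsup_t|x_t|_H\le3\varrho$ almost surely. Taking $\varrho=1,\frac12,\frac13,\dots$ completes the proof. ∎
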